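\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\fotl}{\ensuremath{\mathsf{FOTL}}}
\newcommand{\TP}{\mathsf{P}}
\newcommand{\uP}{\mathcal{U}}
\newcommand{\iP}{\mathcal{I}}
\newcommand{\sP}{\mathcal{S}}
\newcommand{\eP}{\mathcal{E}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\gM}{\mathfrak{M}}
\newcommand{\gN}{\mathfrak{N}}
\newcommand{\gK}{\mathfrak{K}}
\newcommand{\Next}{\mathord{\bigcirc}}
\newcommand{\always}{\square}
\newcommand{\sometime}{\lozenge}
\newcommand{\imp}{\Rightarrow}
\newcommand{\true}{\mathbf{true}}

\begin{document}
\title{A Short Completeness Proof for\\ Monodic Temporal Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Monodic temporal resolution is a calculus for the monodic fragment of
first-order temporal logic over the natural numbers, with rigid constants and
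without equality or function symbols. Degtyarev, Fisher and Konev proved that,
after constant flooding, it refutes every unsatisfiable problem in their normal
form. Their proof builds a graph of quotient structures and recovers a model
from the runs along a path in that graph.

In this paper we prove the same theorem directly. We saturate the problem and
then choose the worlds of a model one after another, as ordinary first-order
structures on one countable domain, serving one eventuality for one element at
a time. The argument takes three short lemmas, and the only outside result it
uses is the L\"owenheim--Skolem theorem. With a small change it also proves
completeness of the version of the calculus for expanding domains.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

First-Order Temporal Logic (\fotl) is a natural language for describing systems
that change over time, but its valid formulae cannot be recursively enumerated.
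Hodkinson, Wolter and Zakharyaschev~\cite{HWZ00} found that much can be saved by
allowing at most one free variable under each temporal operator. The resulting
\emph{monodic} fragment is axiomatisable when equality and function symbols are
absent~\cite{WZ02}. Degtyarev, Fisher and Konev~\cite{DFK} gave a resolution
calculus for it, extending the propositional method of~\cite{FDP01,DFK02}, and
proved the calculus complete. Later work on machine-oriented calculi, decision
procedures and fair derivations starts from that
result~\cite{KDDFH05,HKS05,LH09}.

The proof in~\cite{DFK} is the simplest earlier one that we know. It abstracts
first-order structures to \emph{colour schemes} and arranges these in a
\emph{behaviour graph}. The abstraction forgets the individual elements, so they
have to be rebuilt as \emph{runs} of colours, in the manner of the quasimodels
of~\cite{HWZ00}. One constructs an ultimately periodic path on which every
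colour lies on a run that fulfils all eventualities, and forms a domain from
sufficiently many copies of all such runs. An induction on the size of the graph
then connects this construction with the inference rules.

Here we keep the elements throughout, and so need none of these constructions.
We fix one countable domain and work with models of the universal part on that
domain in which every element has infinitely many copies. The main observation
(Lemma~\ref{lem:step}) is that any countable structure allowed as a next world
by the merged step clauses can be copied onto this domain so that it really is a
next world. Moreover, we may prescribe what happens to any one element that is
not a constant. This is exactly the freedom needed to check the side condition
of the eventuality rule, which has one free variable. It follows that, in a
saturated and constant flooded problem, any eventuality can be fulfilled for any
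element, starting from any of our structures (Lemma~\ref{lem:goal}). There are
countably many such tasks, and doing them in turn produces a model.

Several ingredients are borrowed. That the nodes reachable from a ``bad'' node
give the premises of the eventuality rule is the central idea of the behaviour
graph proofs~\cite{FDP01,DFK02,DFK}. Our canonical clauses, and facts (i)--(iii)
in the proof of Lemma~\ref{lem:step}, are counterparts of the canonical clauses
and of the lemma on suitable pairs in~\cite{DFK}. Copying elements in the
absence of equality is classical, and is also used in~\cite{HWZ00,DFK}. Building
a model from a saturated set is standard in resolution theory~\cite{BG01};
see~\cite{SW12} for propositional temporal logic. Serving eventualities in turn
is a familiar device as well, see for example~\cite{GPSS80,ADFM23}. Our
contribution is to carry out the reachability argument on concrete structures
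with one element held fixed, so that the path it yields is already the model.

Sections~\ref{sec:fotl}, \ref{sec:dsnf} and~\ref{sec:calculus} recall the logic,
the normal form and the calculus, and state the theorem. The whole proof is in
Section~\ref{sec:proof}. Section~\ref{sec:expanding} treats expanding domains,
and Section~\ref{sec:conclusions} concludes.

\section{First-Order Temporal Logic}
\label{sec:fotl}

We use a first-order language with predicate symbols of any arity (those of
arity zero are \emph{propositions}) and with constants, but with no equality and
no function symbols. To it we add the operators $\Next$ (`next'), $\sometime$
(`sometime') and $\always$ (`always'). The binary temporal operators of \fotl{}
do not occur in the normal form and will not be needed.

A \emph{temporal structure} is a sequence $\gM_0,\gM_1,\dots$ of first-order
structures, called \emph{worlds}, that have the same non-empty domain and agree
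on the constants. Under a given assignment, $\Next\phi$ holds at moment $n$ if
$\phi$ holds at $n+1$; $\sometime\phi$ holds at $n$ if $\phi$ holds at some
$m\geq n$; and $\always\phi$ holds at $n$ if $\phi$ holds at all $m\geq n$. The
sequence is a \emph{model} of a sentence if the sentence holds at moment~$0$.

The word `structure' alone will mean a first-order structure, and `countable'
includes finite. We use the L\"owenheim--Skolem theorem in the following form:
\emph{every satisfiable first-order sentence has a countable model}. Hence an
entailment from finitely many first-order sentences need only be checked in
countable structures.

\section{Divided Separated Normal Form (DSNF)}
\label{sec:dsnf}

The notions in this section and the next are those of~\cite{DFK}.

\begin{definition}[DSNF]
A \emph{monodic temporal problem} $\TP=\langle\uP,\iP,\sP,\eP\rangle$ consists
of four finite sets:
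\begin{enumerate}
\item the \emph{universal part} $\uP$ and the \emph{initial part} $\iP$, whose
members are first-order sentences;
\item the set $\sP$ of \emph{step clauses}, each either \emph{ground},
$p\imp\Next q$, or \emph{non-ground}, $P(x)\imp\Next Q(x)$;
\item the set $\eP$ of \emph{eventualities}, each either \emph{ground},
$\sometime l$, or \emph{non-ground}, $\sometime L(x)$.
\end{enumerate}
Here $p,q,l$ are propositional literals and $P(x),Q(x),L(x)$ are unary literals.
\end{definition}

Finite sets of formulae are read as conjunctions, and $\TP$ stands for the
sentence
$\iP\land\always\uP\land\always\forall x\,\sP\land\always\forall x\,\eP$. Every
monodic formula has an equisatisfiable problem of this kind~\cite{DFK}. The
completeness theorem is about problems, so that translation plays no part below.

Say that a pair of structures $(\gM,\gM')$ \emph{respects} $\sP$ if
$\gM\models p$ implies $\gM'\models q$ for each ground step clause, and
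$\gM\models P(d)$ implies $\gM'\models Q(d)$ for each non-ground step clause and
each element $d$ of $\gM$. A temporal structure is then a model of $\TP$ exactly
when
\begin{description}
\item[(M1)] $\gM_0\models\iP$, and $\gM_n\models\uP$ for all $n$;
\item[(M2)] every pair $(\gM_n,\gM_{n+1})$ respects $\sP$;
\item[(M3)] each $l$ with $\sometime l\in\eP$, and each $L(d)$ with
$\sometime L(x)\in\eP$ and $d$ an element, is true in $\gM_n$ for infinitely
many $n$.
\end{description}
From now on $C$ is the finite set of constants of the problem at hand, and
structures interpret just the symbols of that problem.

\section{Temporal Resolution}
\label{sec:calculus}

The premises of the rules are obtained by combining step clauses.

\begin{definition}[Derived Step Clauses]
For every non-empty set $\{P_j(x)\imp\Next Q_j(x)\mid j\in J\}$ of non-ground
clauses of $\sP$, the following are \emph{derived step clauses}:
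\begin{align}
\exists x\textstyle\bigwedge_{j\in J}P_j(x)
  &\imp\Next\,\exists x\textstyle\bigwedge_{j\in J}Q_j(x),\label{eq:exists}\\
\forall x\textstyle\bigvee_{j\in J}P_j(x)
  &\imp\Next\,\forall x\textstyle\bigvee_{j\in J}Q_j(x),\label{eq:forall}\\
P_j(c)&\imp\Next Q_j(c)\qquad(j\in J,\ c\in C).\label{eq:const}
\end{align}
\end{definition}

\begin{definition}[Merged Step Clauses]
To \emph{merge} a set of clauses $\Phi_i\imp\Next\Psi_i$ is to form
$\bigwedge_i\Phi_i\imp\Next\bigwedge_i\Psi_i$. Merging a set of derived step
clauses and ground step clauses gives a \emph{merged derived step clause},
written $\mA\imp\Next\mB$. Merging such a clause with a possibly empty set of
non-ground step clauses, and quantifying over $x$, gives a \emph{full merged
step clause}, written $\forall x(A(x)\imp\Next B(x))$.
\end{definition}

Thus $\mA$ and $\mB$ are sentences, while $A(x)$ and $B(x)$ denote the whole of
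the two sides, closed conjuncts included. We ignore order and repetition in
conjunctions and disjunctions, so there are finitely many merged clauses of
either kind. The empty merge is the \emph{degenerate} clause
$\true\imp\Next\true$. It makes no difference whether this is admitted as a
premise (see Note~\ref{note:degenerate}).

\begin{definition}[Constant Flooding]
The problem $\TP^c$ is obtained from $\TP$ by adding the ground eventuality
$\sometime L(c)$ for all $\sometime L(x)\in\eP$ and $c\in C$.
\end{definition}

One may either admit $L(c)$ itself as the literal $l$ of a ground eventuality,
or take a new proposition $l$ and put $l\imp L(c)$ in $\uP$. In both cases every
model of $\TP^c$ is a model of $\TP$, and $\TP^c$ is \emph{flooded} in the
following sense: for all $\sometime L(x)\in\eP$ and $c\in C$ there is a ground
eventuality $\sometime l\in\eP$ with $\uP\models l\imp L(c)$.

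\subsubsection*{Inference Rules.}
There are three resolution rules and three termination rules. Their side
conditions refer to the current universal part $\uP$.
\begin{itemize}
\item \emph{Step resolution.} From a merged derived step clause
$\mA\imp\Next\mB$ such that $\uP\land\mB$ is unsatisfiable, infer $\lnot\mA$.

\item \emph{Eventuality resolution.} From $\sometime L(x)\in\eP$ and full merged
step clauses $\forall x(A_i(x)\imp\Next B_i(x))$, $1\leq i\leq n$, infer
$\forall x\bigwedge_{i}\lnot A_i(x)$, provided that
\begin{equation}\label{eq:loop}
\uP\models\forall x\bigl(B_i(x)\imp
  \lnot L(x)\land\textstyle\bigvee_{j}A_j(x)\bigr)\quad\text{for every } i.
\end{equation}

\item \emph{Ground eventuality resolution.} From $\sometime l\in\eP$ and merged
derived step clauses $\mA_i\imp\Next\mB_i$, $1\leq i\leq n$, infer
$\bigwedge_{i}\lnot\mA_i$, provided that
\begin{equation}\label{eq:gloop}
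\uP\land\mB_i\models\lnot l\land\textstyle\bigvee_{j}\mA_j
  \quad\text{for every } i.
\end{equation}

\item \emph{Termination.} A contradiction is reached if $\uP\land\iP$ is
unsatisfiable (\emph{initial termination}), if $\uP\models\forall x\lnot L(x)$
for some $\sometime L(x)\in\eP$ (\emph{eventuality termination}), or if
$\uP\models\lnot l$ for some $\sometime l\in\eP$ (\emph{ground eventuality
termination}).
\end{itemize}
A non-empty set of clauses satisfying \eqref{eq:loop} or \eqref{eq:gloop} is
called a \emph{loop}.

\begin{definition}[Derivation]
A \emph{derivation} adds conclusions of the resolution rules to $\uP$, one after
another, and leaves $\iP$, $\sP$ and $\eP$ fixed. It \emph{terminates
successfully} when a termination rule applies.
\end{definition}

\begin{example}\label{ex:main}
Let $\uP=\emptyset$, $\iP=\{\exists xP(x)\}$, $\sP=\{P(x)\imp\Next P(x)\}$ and
$\eP=\{\sometime\lnot P(x)\}$. The full merged step clause
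\begin{equation}\label{eq:example}
\forall x\bigl(\exists yP(y)\land P(x)\imp\Next(\exists yP(y)\land P(x))\bigr)
\end{equation}
is a loop by itself. The conclusion of eventuality resolution is equivalent to
$\forall x\lnot P(x)$, and initial termination then applies.
\end{example}

\begin{theorem}[Soundness of Temporal Resolution~\cite{DFK}]\label{th:sound}
A model of a problem remains a model when the conclusion of a resolution rule is
added to $\uP$. No termination rule applies to a satisfiable problem.
\end{theorem}
\begin{proof}
By (M2), all derived clauses, and hence all merged clauses, hold at every moment
of a model. In step resolution, if $\mA$ held at moment $n$, then $\uP\land\mB$
would hold at $n+1$, which is impossible. In eventuality resolution, suppose
that $A_i(d)$ held at moment $n$. By \eqref{eq:loop} and induction,
$\lnot L(d)\land\bigvee_jA_j(d)$ would hold at every later moment, contrary to
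(M3). The ground rule is treated in the same way, using \eqref{eq:gloop}. The
second statement follows from (M1) and (M3).\qed
\end{proof}

The converse is the main theorem of~\cite{DFK}, which we prove in the next
section.

\begin{theorem}[Completeness of Temporal Resolution]\label{th:complete}
If a monodic temporal problem $\TP$ has no model, then some derivation from
$\TP^c$ terminates successfully.
\end{theorem}

\section{Completeness of Temporal Resolution}
\label{sec:proof}

Call a problem \emph{saturated} if its universal part contains the conclusion of
every applicable resolution rule. We shall build a model for any flooded,
saturated problem to which no termination rule applies.

Fix a problem $\langle\uP,\iP,\sP,\eP\rangle$ and a countably infinite set
$D\supseteq C$. This set will be the domain of the model, and each constant will
denote itself.

\begin{definition}[Inflation]
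Let $\gN$ be a structure with countable domain $N$. Let $f\colon D\to N$ be a
map such that $f(c)=c^{\gN}$ for all $c\in C$ and every element of $N$ has
infinitely many preimages. The \emph{inflation} $\gN^f$ is the structure on $D$
in which each constant denotes itself and, for each predicate symbol $R$ of
arity $k\geq0$,
\[
\gN^f\models R(d_1,\dots,d_k)\quad\text{iff}\quad
\gN\models R(f(d_1),\dots,f(d_k)).
\]
\end{definition}

Since $D\setminus C$ is infinite, every countable structure has an inflation.

\begin{lemma}\label{lem:inflation}
For every first-order formula $\phi$ and all $d_1,\dots,d_k\in D$,
\[
\gN^f\models\phi(d_1,\dots,d_k)\quad\text{iff}\quad
\gN\models\phi(f(d_1),\dots,f(d_k)).
\]
In particular, a formula $\phi(x)$ that is true of one element of $\gN^f$ is
true of infinitely many.
\end{lemma}
\begin{proof}
Use induction on $\phi$. As there is no equality, the atomic case is the
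definition. The Boolean cases are immediate, and the quantifier cases hold
because $f$ is onto. Finally, if $\phi(x)$ is true of $d$, then it is true of
the infinitely many $d'$ with $f(d')=f(d)$.\qed
\end{proof}

\begin{definition}[State]
A \emph{state} is an inflation of a countable model of $\uP$. For states $\gM$
and $\gM'$ we write $\gM\to\gM'$ if $(\gM,\gM')$ respects $\sP$. The transitive
closure of $\to$ is written $\to^+$.
\end{definition}

By Lemma~\ref{lem:inflation}, every state satisfies $\uP$.

\begin{definition}[Canonical Clauses]
Let $\gM$ be a state and $d\in D$. Merge all the derived step clauses and ground
step clauses whose left-hand sides are true in $\gM$, and call the result
$\mA_{\gM}\imp\Next\mB_{\gM}$. Merge this with all the non-ground step clauses
whose left-hand sides are true of $d$ in $\gM$, and call the resulting full
merged step clause $\forall x(A_{\gM,d}(x)\imp\Next B_{\gM,d}(x))$.
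\end{definition}

By construction, $B_{\gM,d}(x)$ implies $\mB_{\gM}$, and
\begin{equation}\label{eq:own}
\gM\models\mA_{\gM},\qquad\gM\models A_{\gM,d}(d).
\end{equation}
The next lemma says that the right-hand sides of the canonical clauses record
everything that a state demands of the next world and of one chosen element.

\begin{lemma}\label{lem:step}
Let $\gM$ be a state and let $\gN$ be a countable model of $\uP\land\mB_{\gM}$.
Then $\gM\to\gN^f$ for some inflation $\gN^f$. If, in addition, we are given
$a\in D\setminus C$ and $b\in N$ with $\gN\models B_{\gM,a}(b)$, then $f$ can be
chosen so that $f(a)=b$.
\end{lemma}
\begin{proof}
Let $P_j(x)\imp\Next Q_j(x)$ range over the non-ground step clauses. Say that
$d\in D$ \emph{fits} $e\in N$ if, for all $j$, $\gM\models P_j(d)$ implies
$\gN\models Q_j(e)$. Thus $a$ fits $b$, if these are given. Since
$\gN\models\mB_{\gM}$, any derived or ground step clause whose left-hand side is
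true in $\gM$ has its right-hand side true in $\gN$. The three kinds of derived
clause give three facts.
\begin{enumerate}
\item[(i)] \emph{Every $d\in D$ fits some $e\in N$.} Let
$J=\{j\mid\gM\models P_j(d)\}$. If $J$ is empty, any $e$ will do. Otherwise the
left-hand side of \eqref{eq:exists} is true in $\gM$, and we take for $e$ a
witness to its right-hand side in $\gN$.

\item[(ii)] \emph{For every $e\in N$, infinitely many $d\in D$ fit $e$.} Let
$J=\{j\mid\gN\not\models Q_j(e)\}$, so that $d$ fits $e$ exactly when
$\gM\models\bigwedge_{j\in J}\lnot P_j(d)$. If $J$ is empty, every $d$ fits $e$.
Otherwise the right-hand side of \eqref{eq:forall} is false in $\gN$, so its
left-hand side is false in $\gM$. Hence $\bigwedge_{j\in J}\lnot P_j(x)$ is true
of one element of $\gM$ and, by Lemma~\ref{lem:inflation}, of infinitely many.

\item[(iii)] \emph{Every $c\in C$ fits $c^{\gN}$.} This follows from
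\eqref{eq:const}.
\end{enumerate}
Put $f(c)=c^{\gN}$ for $c\in C$, and put $f(a)=b$ if $a$ and $b$ are given. Next
take a sequence $e_0,e_1,\dots$ in which every element of $N$ occurs infinitely
often. For $k=0,1,\dots$, choose a $d$ that fits $e_k$ and has no value yet, and
put $f(d)=e_k$. This is possible by (ii), since only finitely many values have
been assigned so far. Finally, use (i) to send each remaining $d$ to an element
that it fits.

Every element of $N$ now has infinitely many preimages, so $\gN^f$ is a state.
The pair $(\gM,\gN^f)$ respects the non-ground step clauses because each $d$
fits $f(d)$. It respects the ground ones because $\gN^f\models\mB_{\gM}$.\qed
\end{proof}

\begin{definition}[Goal]
The \emph{goals} are $\true$, the literals $l$ with $\sometime l\in\eP$, and the
expressions $L(a)$ with $\sometime L(x)\in\eP$ and $a\in D$.
\end{definition}

\begin{lemma}\label{lem:goal}
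Suppose that the problem is flooded and saturated, and that no termination rule
applies. Then for every state $\gM$ and every goal $g$ there is a state $\gM'$
such that $\gM\to^+\gM'$ and $\gM'\models g$.
\end{lemma}
\begin{proof}
Let $X$ consist of $\gM$ and all states $\gK$ with $\gM\to^+\gK$. There are four
kinds of goal.
\begin{enumerate}
\item \emph{$g=\true$.} If $\uP\land\mB_{\gM}$ were unsatisfiable, step
resolution would give $\lnot\mA_{\gM}\in\uP$, contrary to \eqref{eq:own}. So it
has a countable model, and Lemma~\ref{lem:step} provides $\gM'$.

\item \emph{$g=L(a)$ with $a\notin C$.} Suppose that there is no such $\gM'$. We
claim that the finitely many clauses
\[
\forall x\bigl(A_{\gK,a}(x)\imp\Next B_{\gK,a}(x)\bigr),\qquad\gK\in X,
\]
form a loop. Let $\gK\in X$, let $\gN$ be a countable model of $\uP$, and let
$\gN\models B_{\gK,a}(b)$. Lemma~\ref{lem:step} gives a state $\gK'=\gN^f$ with
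$\gK\to\gK'$ and $f(a)=b$. Then $\gM\to^+\gK'$, so $\gK'\in X$ and, by our
supposition and \eqref{eq:own},
\[
\gK'\models\lnot L(a)\land A_{\gK',a}(a).
\]
By Lemma~\ref{lem:inflation}, $\gN\models\lnot L(b)\land A_{\gK',a}(b)$. This
proves \eqref{eq:loop}. Since $\gM\in X$, saturation now gives
$\uP\models\forall x\lnot A_{\gM,a}(x)$, contrary to \eqref{eq:own}.

\item \emph{$g=l$.} Suppose again that there is no such $\gM'$. For $\gK\in X$,
any countable model $\gN$ of $\uP\land\mB_{\gK}$ has an inflation $\gK'$ with
$\gK\to\gK'$. As before, $\gK'\in X$, and $\lnot l\land\mA_{\gK'}$ is true in
$\gK'$ and therefore in $\gN$. So the clauses $\mA_{\gK}\imp\Next\mB_{\gK}$,
$\gK\in X$, satisfy \eqref{eq:gloop}. Saturation gives
$\uP\models\lnot\mA_{\gM}$, contrary to \eqref{eq:own}.

\item \emph{$g=L(c)$ with $c\in C$.} As the problem is flooded, there is
$\sometime l\in\eP$ with $\uP\models l\imp L(c)$. Apply case~3 to $l$.\qed
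\end{enumerate}
\end{proof}

\begin{theorem}[Existence of a Model]\label{th:model}
A flooded, saturated problem to which no termination rule applies has a model
with domain $D$.
\end{theorem}
\begin{proof}
Initial termination does not apply, so $\uP\land\iP$ has a countable model. Let
the state $\gM_0$ be an inflation of it. There are countably many goals, so we
can take a sequence $g_0,g_1,\dots$ in which each of them occurs infinitely
often. Start from $\gM_0$ and, for $k=0,1,\dots$, use Lemma~\ref{lem:goal} to
extend the sequence of states built so far, by at least one step, to a state
satisfying $g_k$. The result is an infinite sequence
$\gM_0\to\gM_1\to\cdots$ of structures on $D$ that agree on the constants and
satisfy (M1), (M2) and (M3).\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:complete}]
Starting from $\TP^c$, add new conclusions of the resolution rules, in any
order, for as long as there are any. A conclusion is determined by a set of
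merged clauses. These clauses are finite in number and depend only on $\sP$ and
$C$, which do not change. So the derivation is finite, and it ends in a
saturated problem that is still flooded. Any model of that problem would be a
model of $\TP$, so it has none. By Theorem~\ref{th:model}, a termination rule
applies.\qed
\end{proof}

\begin{note}\label{note:degenerate}
The proof never uses the degenerate clause as a premise. In case~1 of
Lemma~\ref{lem:goal}, a degenerate premise would make $\uP$ unsatisfiable. In
cases~2 and~3, a degenerate member of the loop would give
$\uP\models\forall x\lnot L(x)$ or $\uP\models\lnot l$. In each event a
termination rule would apply. Nor is the degenerate clause needed as the closed
part of a premise: if $\gM\models P(d)$ for a step clause $P(x)\imp\Next Q(x)$,
then $\exists xP(x)$ is a conjunct of $\mA_{\gM}$.
\end{note}

\begin{example}[Example~\ref{ex:main} contd.]
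Take a state $\gM$ in which $P$ is true of $a$ but not of every element. All
states reachable from $\gM$ satisfy $P(a)$, so the goal $\lnot P(a)$ cannot be
reached. These states have just two canonical clauses at $a$: the clause
\eqref{eq:example}, and the same clause with $\forall yP(y)$ added to both
sides. This is the loop found in case~2 of Lemma~\ref{lem:goal}, and its
conclusion is again equivalent to $\forall x\lnot P(x)$.
\end{example}

\section{Semantics with Expanding Domains}
\label{sec:expanding}

In a temporal structure with \emph{expanding domains}, the domain of each world
is contained in that of the next. Constants remain rigid, and a quantifier
evaluated at moment $n$ ranges over the domain of $\gM_n$. Models are still
described by (M1)--(M3), where $d$ in (M3) is now any element of any world.

Clause \eqref{eq:forall} no longer follows from the step clauses, since these
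say nothing about new elements. The calculus of~\cite{DFK} for expanding domains
therefore has only \eqref{eq:exists} and \eqref{eq:const} as derived clauses,
and is otherwise the same. We used \eqref{eq:forall} once, to give each element
of $\gN$ infinitely many preimages. The new elements can now serve that purpose.

\begin{theorem}[Completeness for Expanding Domains]\label{th:expanding}
If a monodic temporal problem $\TP$ has no model with expanding domains, then
some derivation from $\TP^c$ that uses no derived clause of the form
\eqref{eq:forall} terminates successfully.
\end{theorem}
\begin{proof}
Define saturation and the canonical clauses without \eqref{eq:forall}. Fix
countable sets $C\subseteq D_0\subseteq D_1\subseteq\cdots$ such that $D_0$ and
all the $D_{n+1}\setminus D_n$ are infinite, and let $D$ be their union. A
\emph{state of level $n$} is an inflation of a countable model of $\uP$, formed
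with $D_n$ in place of $D$. Write $\gM\to\gM'$ if the level of $\gM'$ is one
more than that of $\gM$ and $(\gM,\gM')$ respects $\sP$.

Lemma~\ref{lem:step} holds for $\gM$ of level $n$ and $a\in D_n\setminus C$.
Indeed, facts (i) and (iii) are proved as before. They let us define $f$ on
$D_n$ so that each $d$ fits $f(d)$, with $f(c)=c^{\gN}$ and, if required,
$f(a)=b$. Extend $f$ to $D_{n+1}$ so that every element of $N$ has infinitely
many preimages in $D_{n+1}\setminus D_n$. Then $\gM\to\gN^f$.

The proof of Lemma~\ref{lem:goal} now applies unchanged to the goals $\true$ and
$l$, and to the goals $L(a)$ with $a$ in the domain of $\gM$, since such an $a$
belongs to every state reachable from $\gM$.

In the proof of Theorem~\ref{th:model}, start at level $0$, and replace $g_k$ by
$\true$ whenever it mentions an element outside the current domain. Every stage
raises the level, so each goal is replaced only finitely often. We obtain a
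model with the expanding domains $D_0,D_1,\dots$. The saturation argument that
proves Theorem~\ref{th:complete} is unchanged.\qed
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We have proved the completeness of monodic temporal resolution, over constant
and over expanding domains, by building a model of a saturated problem world by
world. Each part of the calculus has one task in the proof. The three kinds of
derived clause make the map $f$ of Lemma~\ref{lem:step} total, onto, and correct
on the constants. The three resolution rules and constant flooding deal with the
four kinds of goal in Lemma~\ref{lem:goal}.

The behaviour graph keeps its value for other purposes. It is a finite object
whose size yields complexity bounds, as in~\cite{DFKL07}, and we have made no
attempt to recover those. For completeness itself it is not needed.

\end{document}
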